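# Distinguishing Regular Graphs with Distance Labels: A Proof by One Switching Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling nodes by their distances to a target pair is a standard way to strengthen graph neural networks for link prediction. Theorem 1 of Fang et al. (2026) justifies this practice. It states that about $(\frac12+\epsilon)\log_{r-1}n$ layers separate node pairs in two independent random $r$-regular graphs with probability $1-o(n^{-1})$, for $3\le r\le(2\log n)^{1/2}$. The known argument passes through the configuration model and treats neighborhood growth and anti-concentration by separate estimates. We derive both from one double count on simple graphs. The proof uses no configuration model, asymptotic enumeration or concentration inequality. At the same depth, it gives probability $1-o(n^{-2})$ for all degrees $3\le r=n^{o(1)}$.

## Introduction

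Graph neural networks (GNNs) describe a node by repeatedly aggregating the states of its neighbors. On a regular graph without attributes all states coincide, so candidate links cannot be told apart. Subgraph encoding methods break this symmetry by giving each node its distances to the two ends of the link.

Fang et al. (2026) support this design with a theorem on random regular graphs, whose proof they refer to Theorem 3.3 of Li et al. (2020). The outline goes back to Bollobás (1982): balls around a target grow almost as fast as in a tree, and once they contain well over $\sqrt n$ nodes, each further radius contributes a count that is hard to predict.

We keep this outline and simplify its execution. The existing argument works with random pairings of half-edges, controls growth by a probabilistic induction over radii, and bounds the probabilities of edge configurations between consecutive spheres. It must then return to simple graphs. This requires an estimate of the probability that a pairing is simple, and costs a factor of order $\sqrt n$ at the largest allowed degree.

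Our contributions are as follows. First, we track only the numbers of nodes and edges in each ball, and obtain every probability estimate from one elementary count. Second, we reduce growth to one union bound and a deterministic recurrence, and need anti-concentration at only a constant number of radii. Finally, since the proof never leaves simple graphs, it allows larger degrees and gives a smaller failure probability.

## Preliminaries

This section fixes the notation and the network model.

Graphs are simple and undirected, on a node set $\mathcal V$ of size $n$. We write $Dist$ for shortest-path distance. An edge *meets* a set if at least one of its ends lies there, *leaves* it if exactly one does, and is *inside* it if both do. Asymptotic statements refer to $n\to\infty$ with $rn$ even, and $n$ is assumed large.

**Definition 1 (Distance representation; Fang et al. 2026).** *A node labeling $f$ is a distance representation for $(u,v)$ if $f(x)=f(y)$ implies $Dist(u,x)=Dist(u,y)$ and $Dist(v,x)=Dist(v,y)$.*

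**Definition 2 (1-WL-GNN).** *A 1-WL-GNN starts from $z^1=f$ and computes*
$$z^{l+1}(x)=\phi_l\big(z^l(x),\{\!\{z^l(y):y\text{ adjacent to }x\}\!\}\big),$$
*where each $\phi_l$ is injective and double braces denote a multiset.*

This is the usual meaning of having the power of the 1-dimensional Weisfeiler–Lehman test. For countable input alphabets and bounded degrees, such layers can be realized by sum aggregation (Xu et al. 2019). Additional attributes only refine the states, so we omit them.

**Definition 3 (Ball profile).** *Given a root $u$, let $B_k=\{x:Dist(u,x)\le k\}$. Let $b_k=|B_k|$, and let $m_k$ be the number of edges inside $B_k$. The $K$-profile of $u$ is the sequence $(b_k,m_k)_{0\le k\le K}$.*

## Expressive Power of Distance Representation

In this section we state and prove the main theorem.

**Theorem 1.** *Fix $\epsilon>0$, let $3\le r=n^{o(1)}$, and put*
$$L=\left\lceil\Big(\frac12+\epsilon\Big)\frac{\log n}{\log(r-1)}\right\rceil .$$
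*Fix node pairs $(u,v)$ and $(u',v')$. Let $\mathcal G,\mathcal G'$ be independent uniformly random $r$-regular graphs on $\mathcal V$, labeled by distance representations for the respective pairs. With probability $1-o(n^{-2})$, every 1-WL-GNN applied to both graphs satisfies $z^L(u)\ne z^L(u')$. In particular,*
$$[z^L(u)\,\|\,z^L(v)]\ne[z^L(u')\,\|\,z^L(v')].$$

Since $(2\log n)^{1/2}=n^{o(1)}$, this contains Theorem 1 of Fang et al. (2026). As in that statement, the inputs are the sampled graphs. The proof applies unchanged to their $h$-hop enclosing subgraphs when $h\ge L$.

Later states determine earlier ones, so we may assume $\epsilon\le1/10$. We set $K=L-2$ and call the $K$-profile simply the *profile*. In every $r$-regular graph,
$$b_K\le 1+r\sum_{i=0}^{K-1}(r-1)^i\le3(r-1)^K\le n^{2/3}.\tag{1}$$
We first show that the network sees the profile, and then that two random profiles rarely agree.

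### Reading the Profile

**Lemma 1.** *If $z^L(u)=z^L(u')$, then $u$ and $u'$ have the same profile.*

*Proof.* Consider the tree of walks from $u$ of length at most $K+1$, with each walk labeled by the value of $f$ at its endpoint. By induction on the layers, $z^L(u)$ determines this labeled tree up to isomorphism. We recover the profile from the tree alone.

The label $f(x)$ first appears at depth $Dist(u,x)$, because nodes with equal labels are equally far from $u$. The tree therefore reveals the distance of every endpoint, and hence which walks are shortest paths. For a shortest path to $x\in B_K$, its children reveal the number $p(x)$ of neighbors of $x$ that are closer to $u$, and the number $c(x)$ that are equally far.

Give the shortest path $u,x_1,\dots,x_k$ the weight $\prod_{i=1}^k1/p(x_i)$. By induction on distance, the shortest paths to any one node have total weight $1$. Weighted sums over the tree thus yield
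$$b_k=\sum_{x\in B_k}1,\qquad m_k=\sum_{x\in B_k}\Big(p(x)+\frac{c(x)}2\Big).\qquad\square$$

### The Switching Count

Fix sets $A\subseteq B\subseteq\mathcal V$ and a set $F$ of edges inside $B$, each meeting $A$. Consider the $r$-regular graphs whose edges meeting $A$ are exactly $F$. Let $N_j$ count those with exactly $j$ edges inside $B\setminus A$. In each such graph, the number of edges leaving $B$ is
$$w_j=r|B|-2|F|-2j,$$
and none of these edges meets $A$.

**Lemma 2.** *For every $j\ge0$,*
$$w_j(w_j-2r^2)\,N_j\le 2(j+1)\,rn\,N_{j+1},\tag{2}$$
$$2(j+1)\,r(n-2|B|-2r)\,N_{j+1}\le w_j^2\,N_j.\tag{3}$$

*Proof.* In a graph counted by $N_j$, take an ordered pair of edges $xa,yb$ with $x,y\in B$ and $a,b\notin B$. Require that $x,y$ be distinct and nonadjacent, and likewise $a,b$. Replacing $xa,yb$ by $xy,ab$ gives a graph counted by $N_{j+1}$. Once $xa$ is chosen, each of the two requirements excludes at most $r$ nodes, hence at most $r^2$ edges $yb$. So each graph admits between $w_j(w_j-2r^2)$ and $w_j^2$ switchings.

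To reverse a switching, choose an oriented edge $xy$ inside $B\setminus A$, in $2(j+1)$ ways. Then choose an oriented edge $ab$ disjoint from $B$ such that $xa$ and $yb$ are nonedges. Of the $rn$ oriented edges, at most $2r|B|+2r^2$ are excluded. Counting all switchings from both sides gives (2) and (3). $\square$

### Growth of Balls

Define the constant $\eta\in(0,\frac14)$ by $1-2\eta=2^{-\epsilon}$. Call the profile of a node in an $r$-regular graph *sparse* if $m_k\le(1+\eta)b_k$ for all $k\le K$.

**Lemma 3.** *The profile of $u$ in $\mathcal G$ is sparse with probability $1-o(n^{-1})$. Every sparse profile satisfies $b_k\ge(r-1)^{(1-\epsilon)k}$ for $k\le K$.*

*Proof.* Fix a set $B$ of size $s\le n^{2/3}$. With $A=F=\emptyset$, inequality (3) gives $(j+1)N_{j+1}\le(rs^2/n)N_j$. Since $t!\ge(t/3)^t$, the probability of exactly $t\ge s$ edges inside $B$ is at most
$$\frac{(rs^2/n)^t}{t!}\le\Big(\frac{3rs}{n}\Big)^t.$$
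There are $\frac sn\binom ns\le\frac sn(3n/s)^s$ sets of size $s$ containing $u$. For an integer $d>\eta s$, the probability that one of them has exactly $s+d$ edges inside is thus at most
$$\frac sn\,(9r)^{s+d}\Big(\frac sn\Big)^d\le\frac sn\,q^d,\qquad q=(9r)^{1+1/\eta}\,n^{-1/3}=o(1).$$
Summing over $s<d/\eta$ and $d\ge1$ gives at most $n^{-1}\sum_{d\ge1}(d/\eta)^2q^d=o(n^{-1})$. By (1), this proves the first claim.

Every edge meeting $B_k$ is inside $B_{k+1}$. For a sparse profile and $k<K$, summing degrees over $B_k$ gives
$$rb_k\le m_k+m_{k+1}\le(1+\eta)(b_k+b_{k+1}).$$
Hence
$$b_{k+1}/b_k\ge r-1-\eta r\ge(1-2\eta)(r-1)\ge(r-1)^{1-\epsilon}.\qquad\square$$

### Anti-Concentration at One Radius

The same count shows that no prescribed value of $m_k$ is likely in a large sparse ball, because many nearby values are almost as likely.

**Lemma 4.** *Fix a sparse profile $(b_i,m_i)_{i\le K}$. Let $E_k$ be the event that the profile of $u$ in $\mathcal G$ agrees with it at radii $0,\dots,k$. If $1\le k\le K$ and $b_k\ge n^{1/2+\epsilon/3}$, then*
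$$\Pr(E_k)\le2n^{-\epsilon/5}\Pr(E_{k-1}).$$

*Proof.* Run $k$ rounds of breadth-first search from $u$. This reveals $A=B_{k-1}$, $B=B_k$ and the set $F$ of edges meeting $A$, and it decides $E_{k-1}$. A graph produces this outcome exactly when its edges meeting $A$ are $F$. Conditionally on the outcome, $\mathcal G$ therefore has $j$ edges inside $B\setminus A$ with probability $N_j/\sum_iN_i$.

Fix an outcome for which $E_k$ is still possible. Then $E_{k-1}$ holds, $|B|=b_k$, and $E_k$ requires $j=m_k-|F|$. Put
$$w=w_j=rb_k-2m_k,\qquad\lambda=\frac{w^2}{2rn},\qquad T=\lceil n^{\epsilon/5}\rceil.$$
Sparsity gives $w\ge b_k/2$. Hence $\lambda\ge n^{\epsilon/2}$ and $T/\lambda=o(1/T)$.

For $i\ge0$ with $|i-j|\le T$, we have $|w_i-w|\le2T$. Both $(T+r^2)/w$ and $(|B|+r)/n$ are $O(n^{-1/3})$, which is $o(1/T)$. So (2) and (3) give
$$(i+1)N_{i+1}=\big(1+o(1/T)\big)\,\lambda N_i,\tag{4}$$
uniformly in $i$, $k$, the profile and the outcome.

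Starting from $j$, take $T$ unit steps, upward if $j\le\lambda$ and downward if $j>\lambda$. In the first case all indices are at most $\lambda+T$. In the second they all exceed $\lambda-T>0$. Either way, (4) shows that each step multiplies the count by at least $1-o(1/T)$. Each of the $T$ counts reached is thus at least $N_j/2$, and so $N_j/\sum_iN_i\le2/T$. Averaging over outcomes finishes the proof. $\square$

### Proof of Theorem 1

Fix a sparse profile and let $C=\lceil15/\epsilon\rceil$. Since $r=n^{o(1)}$, we have $K\to\infty$, and each of the last $C$ radii $k\le K$ satisfies $(r-1)^k=n^{1/2+\epsilon-o(1)}$. At these radii, Lemma 3 and $\epsilon\le1/10$ give
$$b_k\ge n^{(1-\epsilon)(1/2+\epsilon)-o(1)}\ge n^{1/2+\epsilon/3}.$$
By $C$ applications of Lemma 4, $u$ has this profile with probability at most $(2n^{-\epsilon/5})^C\le2^Cn^{-3}$.

Conditioning on $\mathcal G'$, the probability that $u$ and $u'$ share a sparse profile is therefore $O(n^{-3})$. By Lemma 3 and independence, the probability that neither profile is sparse is $o(n^{-2})$. So the profiles differ with probability $1-o(n^{-2})$, and Lemma 1 then gives $z^L(u)\ne z^L(u')$. $\square$

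## Distance Representation from Bounded Labels

Fang et al. (2026, Theorem 3) also show that truncated distances suffice to produce a distance representation. For completeness we give a direct proof by the Bellman–Ford recurrence, with no claim of novelty. Here distances are measured in the $h$-hop enclosing subgraph, which is induced by the nodes within distance $h$ of $u$ or $v$.

**Theorem 2.** *Let $1\le D\le3h+2$. Label each node $x$ of the enclosing subgraph by $l_u(x)=\min\{Dist(u,x),D\}$ and $l_v(x)=\min\{Dist(v,x),D\}$. After $3h+2-D$ layers, the states of a 1-WL-GNN form a distance representation.*

*Proof.* The value $\min\{Dist(u,x),D+1\}$ is $0$ if $l_u(x)=0$. Otherwise it is one more than the minimum of $l_u$ over $x$ and its neighbors. The same holds for $v$. Each layer thus raises the truncation level by one, and the final states determine both distances truncated at $3h+2$.

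This truncation loses nothing. If $h<Dist(u,x)<\infty$, choose a node $y$ with $Dist(u,y)=h+1$. Both $x$ and $y$ are within distance $h$ of $v$, so $Dist(u,x)\le3h+1$. The argument for $v$ is symmetric. $\square$

## Related Work

This section credits the two lines of work on which the proof draws.

### Distance Information in Regular Graphs

Bollobás (1982) showed that an initial segment of the sequence of sphere sizes identifies every node of almost every regular graph. Li et al. (2020), the closest earlier work, brought this approach to GNNs. The plan of proving growth and then multiplying point probabilities over radii comes from these papers, and Lemma 1 is a variant of the way Li et al. read sphere statistics from a GNN. Zhang and Li (2021) and Feng et al. (2022) proved analogues for nested and $K$-hop networks. Table 1 lists what changes here.

| Step | Li et al. (2020) | This paper |
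|---|---|---|
| Probability space | Random pairings, then transfer to simple graphs | Simple graphs throughout |
| Statistic per radius | Edge configuration between spheres | Two integers |
| Growth | Probabilistic induction over radii | One union bound from (3), then a degree sum |
| Anti-concentration | Separate estimate for edge configurations | Ratio (4), from the same count |
| Radii multiplied | Order $\epsilon\log_{r-1}n$ | $\lceil15/\epsilon\rceil$ |

*Table 1: Ingredients of the two proofs.*

Mossel and Sun (2015) obtained a sharper radius for the isomorphism type of a whole neighborhood, which a GNN need not determine. Isaev et al. (2026) showed that, for sufficiently large degree at most $n/2$, color refinement from any nontrivial coloring separates all nodes with high probability. Their bound on the number of rounds is about twice the diameter. Neither statement gives Theorem 1.

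### Switching Methods

Switching counts for graphs with given degrees are classical (McKay 1981). Ben-Shimon and Krivelevich (2009) use the same two-edge switch to prove concentration of the number of edges inside a set, and Lemma 2 is a conditional form of that count. Isaev et al. (2026) also use switchings for anti-concentration. Deducing expansion from the sparsity of small sets is standard; see Hoory, Linial, and Wigderson (2006). What we add is the observation that one such count supplies both probabilistic steps of the theorem, with the required error probability.

## Conclusion

We have proved that distance labels let a 1-WL-GNN of depth $\lceil(\frac12+\epsilon)\log_{r-1}n\rceil$ distinguish node pairs in independent random regular graphs. The network determines the node and edge counts of the balls around a target, and one switching count shows that these rarely coincide. The result holds for $3\le r=n^{o(1)}$ with failure probability $o(n^{-2})$.
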